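\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\operatorname{D}}
\newcommand{\I}{\operatorname{I}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\env}{{}^{1}G}

\title{A Short Convergence Proof for ADMM with Cocoercive Conservative Denoisers via Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Plug-and-play ADMM handles nonsmooth fidelity terms, such as the one arising from Poisson noise. Wei et al.\ proved that it converges to a stationary point when the denoiser is cocoercive and conservative (CoCo) and is averaged with the identity using a small enough weight $t$. We give a short, self-contained proof of this theorem. It rests on one observation: the reflection of the averaged denoiser with weight $t$ is the averaged denoiser with weight $2t$, and so is again a proximal operator. In the reflected variable, ADMM becomes proximal gradient descent on a smooth coercive function, and sufficient decrease follows from weak convexity in three lines. No interpolation inequality or case analysis of the parameters is needed. For a $\gamma$-cocoercive denoiser the proof covers $0<t<\min\{1/2,\gamma/(1-\gamma)\}$, which contains the original range.
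\end{abstract}

\section{Introduction}

In photon-limited imaging, an image $u\in V=\mathbb{R}^n$ is observed through a linear operator $K$, and the data $f$ carry Poisson noise. The usual variational model for recovering $u$ is
\begin{equation}\label{model}
    \min_{u\in V}F(u)+G(u),
\end{equation}
where $F$ is a prior and $G(u)=\lambda\langle \mathbf{1},Ku-f\log Ku\rangle$ with $\lambda>0$. This fidelity is convex, but its gradient is not Lipschitz. Accordingly, we allow $G$ to be any proper, lower semicontinuous, convex function that is bounded below. We write $\Prox_G(y)=\arg\min_u \{G(u)+\frac12\|u-y\|^2\}$.

\textbf{Plug-and-play methods.} A plug-and-play (PnP) method uses a denoiser $\D_\sigma$ in place of the proximal step on $F$ \cite{venkat}. Wei, Chen, Xu, Yao, Li and Zeng \cite{wei} considered cocoercive conservative (CoCo) denoisers. They showed that the average $\D_\sigma^t=t\D_\sigma+(1-t)\I$ is the proximal operator of a weakly convex prior. Their main result \cite[Theorem 4.1]{wei} is that, under coercivity and Kurdyka--{\L}ojasiewicz (KL) assumptions, the alternating direction method of multipliers (ADMM) with $\D_\sigma^t$ converges to a stationary point of \eqref{model}.

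\textbf{Challenges.} The prior is nonconvex, and $F+G$ need not decrease along the iterations. A proof must therefore find another quantity that decreases, show that it keeps the iterates bounded, and apply the KL inequality to it. Two such quantities are in common use.

\textbf{Augmented Lagrangian.} Li and Pong \cite{lipong} analyzed nonconvex Douglas--Rachford splitting (DRS), which is equivalent to ADMM here, through a merit function of augmented Lagrangian type. Wei et al.\ also use the augmented Lagrangian. In their argument the multiplier update raises it by a squared increment of $\nabla F$. To control this term they compute a Lipschitz constant of $\nabla F$ in two cases, which leads to a cubic condition on $t$. Boundedness of the three sequences and continuity of the Lagrangian along subsequences are then proved separately.

\textbf{Douglas--Rachford envelope.} Patrinos, Stella and Bemporad \cite{psb} introduced an envelope on which DRS acts as a variable-metric gradient method. Giselsson and F\"alt \cite{gf} expressed it through the potentials of the two reflected proximal operators. The work closest to ours, and the most economical earlier route we know, is that of Themelis and Patrinos \cite{tp}. They identified the envelope with a value of the augmented Lagrangian and proved its decrease on a tight range of step sizes, also allowing nonconvex $G$ and relaxation. The squared gradient increment appears in their estimate too. They absorb it with an interpolation inequality for smooth weakly convex functions, followed by a case analysis \cite[Theorems 2.2 and 4.1]{tp}, and they obtain boundedness from a sandwich inequality. Atenas \cite{atenas} built on their descent theorem to study convergence of the iterates and local rates. Hurault et al.\ \cite{hlp,hclp} adapted the envelope analysis to proximal denoisers with a contractive residual.

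\textbf{Motivations.} By comparison, the descent estimate for proximal gradient descent (PGD) is immediate: one adds a first-order inequality for each of the two terms. We would like the same computation to work for ADMM. This is made possible by the identity
\begin{equation}\label{reflection}
    2\D_\sigma^t-\I=\D_\sigma^{2t}.
\end{equation}
For $t<1/2$, it shows that the reflected denoiser has a smooth weakly convex prior of its own. We work with that prior instead of $F$.

\textbf{Contributions.} This paper makes two contributions.

\noindent$\bullet$ We show that, in the reflected variable, CoCo-ADMM is exactly a PGD iteration. Its objective is half the prior with weight $2t$ plus the Moreau envelope of the fidelity.\\
$\bullet$ We deduce the full theorem of Wei et al.\ by following this one sequence. The squared gradient increment never appears, and boundedness follows from a one-line comparison of the two priors.

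What we claim is the argument. Our objective is the envelope of \cite{psb} in other coordinates, our range of $t$ corresponds to the step-size range of \cite{tp}, and the closing KL step is the standard one \cite{ama,abs}. None of these results is invoked in the proofs, which use only calculus and the textbook facts stated in Appendix~\ref{app facts}.

\section{CoCo denoisers}

This section fixes the assumptions on the denoiser and describes the priors of all its averages by one formula.

\subsection{Cocoercive conservative denoisers}

Fix $\gamma\in(0,1)$ and $\sigma>0$, and put $\beta=1/\sigma^2$. Throughout, $\D_\sigma\in\mathcal{C}^1(V;V)$ is a $\gamma$-CoCo denoiser. This means that it is a gradient field and that
\begin{equation}\label{coco}
    \langle x-y,\D_\sigma(x)-\D_\sigma(y)\rangle\ge\gamma\|\D_\sigma(x)-\D_\sigma(y)\|^2\qquad\text{for all }x,y\in V.
\end{equation}
We may thus write $\D_\sigma=\I-\nabla g$ with $g\in\mathcal{C}^2$, and the averaged denoisers are
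\[
    \D_\sigma^s=s\D_\sigma+(1-s)\I=\I-s\nabla g.
\]
The Jacobian $\J=\nabla\D_\sigma(x)$ is symmetric. Letting $y\to x$ along a direction $\xi$ in \eqref{coco} gives $\langle\xi,\J\xi\rangle\ge\gamma\|\J\xi\|^2$, so the eigenvalues of $\J$ lie in $[0,1/\gamma]$. Hence, for $s\in[0,1)$,
\begin{equation}\label{spectrum}
    (1-s)\I\preceq\nabla\D_\sigma^s\preceq(1-s+s/\gamma)\I.
\end{equation}

\subsection{Characterization of the priors}

For $s\in[0,1)$, define
\begin{equation}\label{prior}
    P_s(y)=\sup_{x\in V}\Big\{s\,g(x)-\frac12\|x-y\|^2\Big\},\qquad
    \rho_s=\frac{s(1-\gamma)}{\gamma+s(1-\gamma)}.
\end{equation}
This is the known construction of the prior by convex conjugation \cite{gn,hclp,wei}, written as a sup-convolution in the manner of Lasry and Lions \cite{ll}. See \cite{pp} for a related description of how averaging changes a prior.

\begin{lemma}[Proof in Appendix \ref{app lemma}]\label{lemma}
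For $s\in[0,1)$, the map $\D_\sigma^s$ is a bijection of $V$, and $P_s\in\mathcal{C}^2$. For every $x\in V$,
\begin{equation}\label{values}
    P_s(\D_\sigma^s(x))=s\,g(x)-\frac12\|s\nabla g(x)\|^2,\qquad
    \nabla P_s(\D_\sigma^s(x))=s\nabla g(x).
\end{equation}
Moreover, $-\rho_s\I\preceq\nabla^2P_s\preceq\frac{s}{1-s}\I$.
\end{lemma}

The characterization \cite[Theorem 2.2]{wei} follows at once.

\begin{theorem}[Proof in Appendix \ref{app prior}]\label{thm prior}
For $t\in[0,1)$, the $\mathcal{C}^2$ function $F=\beta P_t$ has the following properties:\\
$\bullet$ $\D_\sigma^t=\Prox_{F/\beta}$;\\
$\bullet$ $F$ is $r$-weakly convex with $r=\beta\rho_t$;\\
$\bullet$ $\nabla F$ is $L$-Lipschitz with $L=\beta\max\{\rho_t,\frac{t}{1-t}\}$.\\
Up to an additive constant, it is the only differentiable function with $\D_\sigma^t(x)\in\Prox_{F/\beta}(x)$ for all $x$.
\end{theorem}

\begin{remark}
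For $t>0$, we have $\frac{t}{1-t}\ge\rho_t$ exactly when $t\ge\frac{1-2\gamma}{2-2\gamma}$. The two entries of the maximum are thus the two cases in \cite{wei}.
\end{remark}

\section{PnP-ADMM with CoCo denoisers}

We now state the convergence theorem, and then explain the change of variable behind its proof.

\textbf{CoCo-ADMM.} Starting from any $v^0,b^0\in V$, the iteration is
\begin{equation}\label{admm}
\begin{aligned}
u^{k+1}&=\Prox_{G/\beta}(v^k-b^k),\\
v^{k+1}&=\D_\sigma^t(u^{k+1}+b^k),\\
b^{k+1}&=b^k+u^{k+1}-v^{k+1}.
\end{aligned}
\end{equation}
Its augmented Lagrangian is
\[
    L_\beta(u,v,b)=F(v)+G(u)+\beta\langle b,u-v\rangle+\frac\beta2\|u-v\|^2.
\]

\begin{theorem}[Proof in Appendix \ref{app main}]\label{main}
Let $\D_\sigma$ be a $\gamma$-CoCo denoiser with $\gamma\in(0,1)$, let
\begin{equation}\label{range}
    0<t<\min\Big\{\frac12,\frac{\gamma}{1-\gamma}\Big\},
\end{equation}
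and let $F$ be the prior of $\D_\sigma^t$ from Theorem~\ref{thm prior}. Assume that:\\
$\bullet$ $F$ is coercive;\\
$\bullet$ $G:V\to\mathbb{R}\cup\{\infty\}$ is proper, lower semicontinuous and convex, with $\inf G>-\infty$;\\
$\bullet$ $L_\beta$ is a KL function.\\
Then the iterates $(u^k,v^k,b^k)$ of \eqref{admm} converge to a point $(u^*,v^*,b^*)$ with $u^*=v^*$ and $0\in\nabla F(u^*)+\partial G(u^*)$.
\end{theorem}

\begin{remark}
Theorem 4.1 of \cite{wei} has the same hypotheses and conclusion, except that $1/2$ in \eqref{range} is replaced by the positive root $t_0$ of $(2-2\gamma)t^3+\gamma t^2+2\gamma t-\gamma$. This cubic is increasing for $t\ge0$ and equals $1/4$ at $t=1/2$. Hence $t_0<1/2$, and Theorem~\ref{main} contains the original statement. For $\gamma=1/2$, for example, the bound on $t$ rises from about $0.3761$ to $1/2$. In terms of Theorem~\ref{thm prior}, the upper bound in \eqref{range} reads $\beta>\max\{L,2r\}$, which is the condition of \cite[Theorem 4.1]{tp} for unrelaxed DRS.
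\end{remark}

\textbf{CoCo-ADMM as PGD.} Normalize $\beta=1$, and let $\env(y)=\min_u\{G(u)+\frac12\|u-y\|^2\}$ be the Moreau envelope of $G$. Set
\begin{equation}\label{Phi}
    y^k=v^k-b^k,\qquad A=\frac12P_{2t},\qquad \Phi=A+\env.
\end{equation}
By \eqref{reflection}, $y^{k+1}=\D_\sigma^{2t}(u^{k+1}+b^k)$, and Lemma~\ref{lemma} then gives $b^{k+1}=\nabla A(y^{k+1})$. For $k\ge1$, the three updates in \eqref{admm} therefore reduce to
\[
    y^{k+1}=\Prox_{2A}\big(y^k-\nabla(\env-A)(y^k)\big).
\]
This is PGD with unit step for the splitting $\Phi=2A+(\env-A)$. It explains why the elementary PGD computation suffices in Part 2 of the proof.

\section{Conclusion and Limitation}

Reflecting an averaged CoCo denoiser doubles its weight. This turns CoCo-ADMM into PGD on a smooth coercive function, and gives the convergence theorem of Wei et al.\ without the cubic restriction on $t$. Each bound in \eqref{range} has one role: $t<1/2$ makes the prior with weight $2t$ finite and smooth, and $t<\gamma/(1-\gamma)$ makes the descent constant positive.

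The argument says nothing about $t\ge1/2$, where the reflected denoiser need not be invertible. Like the original theorem, it requires exact proximal steps and a denoiser that is exactly CoCo. We have not revisited the second algorithm of \cite{wei}, CoCo-PEGD, which is a PGD iteration by construction.

\appendix

\section{Technical Appendices}

\subsection{Standard facts}\label{app facts}

We write $\partial$ for the limiting subdifferential. Two textbook facts are used.

\noindent$\bullet$ If $G$ is proper, lower semicontinuous and convex, then $\Prox_G$ is single-valued and continuous, and $\env\in\mathcal{C}^1$ with $\nabla\,\env=\I-\Prox_G$ \cite[Theorem 2.26]{rw}. The optimality condition for $u=\Prox_G(y)$ is $y-u\in\partial G(u)$.\\
$\bullet$ The subdifferential of the sum of such a convex function and a $\mathcal{C}^1$ function is the convex subdifferential of the first plus the gradient of the second \cite[Exercise 8.8(c) and Proposition 8.12]{rw}.

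A proper lower semicontinuous function $H$ is a \emph{KL function} if the following holds at each $\bar z$ with $\partial H(\bar z)\ne\emptyset$. There are $\epsilon,\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\[
    \varphi'\big(H(z)-H(\bar z)\big)\operatorname{dist}\big(0,\partial H(z)\big)\ge1
    \quad\text{whenever }\|z-\bar z\|<\epsilon\text{ and }0<H(z)-H(\bar z)<\eta.
\]

\subsection{Proof of Lemma \ref{lemma}}\label{app lemma}

\begin{proof}
Fix $y$. The function of $x$ in \eqref{prior} has gradient $y-\D_\sigma^s(x)$, and is strongly concave by \eqref{spectrum}. It therefore has exactly one critical point, which is its maximizer. This shows that $\D_\sigma^s$ is a bijection and gives the first formula in \eqref{values}.

By \eqref{spectrum} and the inverse function theorem, the maximizer $x=(\D_\sigma^s)^{-1}(y)$ is a $\mathcal{C}^1$ function of $y$. Since the derivative in $x$ vanishes there, the chain rule gives
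\[
    \nabla P_s(y)=x-y=s\nabla g(x),\qquad\text{and hence}\qquad
    \nabla^2P_s(y)=\big(\nabla\D_\sigma^s(x)\big)^{-1}-\I.
\]
By \eqref{spectrum}, the eigenvalues of this matrix lie between $\frac{1}{1-s+s/\gamma}-1=-\rho_s$ and $\frac1{1-s}-1=\frac{s}{1-s}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm prior}}\label{app prior}

\begin{proof}
The values of $r$ and $L$ come from the Hessian bounds in Lemma~\ref{lemma}. Since $\rho_t<1$, the function $P_t+\frac12\|\cdot-x\|^2$ is strongly convex. Its gradient vanishes at $\D_\sigma^t(x)$ by \eqref{values}, so $\D_\sigma^t=\Prox_{P_t}$. Conversely, if $F$ is differentiable and $\D_\sigma^t(x)\in\Prox_{F/\beta}(x)$ for all $x$, then $\nabla F(\D_\sigma^t(x))=\beta(x-\D_\sigma^t(x))$. This determines $\nabla F$, because $\D_\sigma^t$ is onto.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{app main}

Part 1 shows that the function $\Phi$ in \eqref{Phi} is coercive and KL. Part 2 shows that it decreases along $y^k$. Part 3 deduces convergence by the usual argument \cite{ama,abs}, which we include in full.

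\begin{proof}
Keep the denoiser fixed, divide $F$, $G$ and $L_\beta$ by $\beta$, and shift $F$ by a constant. We may thus assume that $\beta=1$ and $F=P_t$. Since $2t<1$, Lemma~\ref{lemma} applies to $A=\frac12P_{2t}$. It shows that $\nabla A$ is Lipschitz and that
\begin{equation}\label{kappa}
    \nabla^2A\succeq-\kappa\I,\qquad
    \kappa=\frac{\rho_{2t}}2=\frac{t(1-\gamma)}{\gamma+2t(1-\gamma)}<\frac13,
\end{equation}
where the last inequality is equivalent to $t(1-\gamma)<\gamma$.

\medskip
\noindent\textbf{Part 1:} By \eqref{prior},
\[
    A(y)=\sup_x\Big\{t\,g(x)-\frac14\|x-y\|^2\Big\}\ge P_t(y)=F(y).
\]
Hence the $\mathcal{C}^1$ function $\Phi=A+\env\ge F+\inf G$ is coercive.

Define a continuous map $z(y)=(u,v,b)$ by
\[
    u=\Prox_G(y),\qquad b=\nabla A(y),\qquad v=y+b.
\]
Then $\nabla\Phi(y)=b+(y-u)=v-u$. Write $y=\D_\sigma^{2t}(x)$. Formula \eqref{values} with $s=2t$ gives $b=t\nabla g(x)$ and $A(y)=t\,g(x)-\|b\|^2$. Thus $v=\D_\sigma^t(x)$, and \eqref{values} with $s=t$ gives $\nabla F(v)=b$ and $F(v)=A(y)+\frac12\|b\|^2$. Completing the square,
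\[
    L_1(z(y))=F(v)-\frac12\|b\|^2+G(u)+\frac12\|u-y\|^2=\Phi(y).
\]
Also, since $y-u\in\partial G(u)$,
\[
    \partial L_1(z(y))=\big(\partial G(u)+u-y\big)\times\{\nabla F(v)-b+v-u\}\times\{u-v\}\ni\big(0,\nabla\Phi(y),-\nabla\Phi(y)\big).
\]
So $\operatorname{dist}(0,\partial L_1(z(y)))\le\sqrt2\,\|\nabla\Phi(y)\|$ for every $y$. As $z$ is continuous, the KL inequality for $L_1$ at $z(\bar y)$ gives the KL inequality for $\Phi$ at any $\bar y$, with $\sqrt2\,\varphi$ in place of $\varphi$.

\medskip
\noindent\textbf{Part 2:} For $k\ge0$ and $x=u^{k+1}+b^k$, the iteration \eqref{admm} gives
\[
    b^{k+1}=x-\D_\sigma^t(x)=t\nabla g(x),\qquad y^{k+1}=x-2b^{k+1}=\D_\sigma^{2t}(x).
\]
Hence $b^{k+1}=\nabla A(y^{k+1})$ by \eqref{values}. Put $d^k=y^{k+1}-y^k$. For $k\ge1$ we obtain
\begin{equation}\label{step}
    (u^{k+1},v^k,b^k)=z(y^k),\qquad y^k-u^{k+1}=b^k-2b^{k+1}-d^k.
\end{equation}
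Using $u^{k+1}$ as a competitor in the minimum that defines $\env(y^{k+1})$ gives the first inequality below. The other two are the weak convexity \eqref{kappa} of $A$:
\begin{align*}
    \env(y^{k+1})-\env(y^k)&\le\langle y^k-u^{k+1},d^k\rangle+\tfrac12\|d^k\|^2,\\
    A(y^{k+1})-A(y^k)&\le\langle b^{k+1},d^k\rangle+\tfrac\kappa2\|d^k\|^2,\\
    0&\le\langle b^{k+1}-b^k,d^k\rangle+\kappa\|d^k\|^2.
\end{align*}
By \eqref{step}, the three inner products sum to $-\|d^k\|^2$. Adding the three lines therefore yields
\begin{equation}\label{descent}
    \Phi(y^k)-\Phi(y^{k+1})\ge c\|d^k\|^2,\qquad c=\frac{1-3\kappa}{2}>0.
\end{equation}
Since $\nabla A$ is Lipschitz, \eqref{step} also gives a constant $C>0$ such that
\begin{equation}\label{gradient}
    \|\nabla\Phi(y^k)\|=\|d^k+2(b^{k+1}-b^k)\|\le C\|d^k\|.
\end{equation}

\medskip
\noindent\textbf{Part 3:} By \eqref{descent} and coercivity, $(y^k)$ has a cluster point $y^*$, and $\delta_k=\Phi(y^k)-\Phi(y^*)$, $k\ge1$, decreases to $0$. If some $\delta_k$ is zero, then \eqref{descent} shows that the sequence is constant from that index on, so $y^k\to y^*$.

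Otherwise, take $\epsilon,\eta,\varphi$ from the KL property of $\Phi$ at $y^*$, and consider only indices so large that $\delta_k<\eta$. Whenever $\|y^k-y^*\|<\epsilon$, concavity of $\varphi$, \eqref{descent}, \eqref{gradient} and the KL inequality give
\[
    \varphi(\delta_k)-\varphi(\delta_{k+1})
    \ge c\,\varphi'(\delta_k)\|d^k\|^2
    \ge\frac cC\,\varphi'(\delta_k)\|\nabla\Phi(y^k)\|\,\|d^k\|
    \ge\frac cC\|d^k\|.
\]
By the triangle inequality, $R_k=\|y^k-y^*\|+\frac Cc\varphi(\delta_k)$ then satisfies $R_{k+1}\le R_k$ whenever $R_k<\epsilon$. A subsequence of $(R_k)$ tends to $0$, so the whole sequence does. Again $y^k\to y^*$.

Finally, \eqref{step} and the continuity of $z$ show that $(u^k,v^k,b^k)\to(u^*,v^*,b^*):=z(y^*)$. By \eqref{gradient}, $v^*-u^*=\nabla\Phi(y^*)=0$. Therefore
\[
    -\nabla F(u^*)=-b^*=y^*-u^*\in\partial G(u^*).\qedhere
\]
\end{proof}

\end{document}
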